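# Order-Optimal Clock-Drift Margins for Hybrid Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid feedback optimization steers a satellite using one timer for input updates and another for gradient iterations. Chuy et al. showed that small errors in these timers have small effects over bounded time horizons. We determine how much error can be tolerated for all time when the disturbance is constant. Suppose that the timers are periodic with a non-integer ratio, that simultaneous jumps are resolved in a fixed order, and that the input converges with overshoot $M$ and rate $\epsilon$ per update. We show that convergence survives every change in the ratio that is smaller than $(\epsilon/(\epsilon+\ln M))^2$ and does not cross an integer. This quadratic margin cannot be multiplied by $7$, even for Clohessy-Wiltshire rendezvous with an admissible stepsize. In our example, speeding up the processor destroys and restores global convergence infinitely many times. The example also shows that, under jitter, no positive margin depends on $M$ and $\epsilon$ alone. For local convergence, drifts of order $\epsilon^2$ defeat suitable tunings at every irrational ratio above $2$. Finally, for general systems driven by $r$ periodic timers with comparable periods, we show that the worst-case margin at fixed overshoot has order $\epsilon^r$.

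## 1. Introduction

Autonomous rendezvous must be carried out on slow onboard processors with imperfect measurements. Feedback optimization [4] suits this setting because it replaces prediction with a few optimization steps on measured data. Chuy, Hale, Sivaramakrishnan, Phillips, and Sanfelice [1] modeled such a controller for the Clohessy-Wiltshire (CW) equations as a hybrid system with two timers. Their Corollary 1 shows that solutions with slightly perturbed timers stay close to nominal solutions. It applies over a bounded horizon and does not say how large the perturbation may be.

Therefore, in this paper we ask how far that result can be improved. A change in clock rates does not slightly alter the maps that the controller applies. It occasionally exchanges the order of two jumps, and these exchanges can resonate with the error. We find that the tolerable change is quadratic in the convergence rate, whereas the familiar margin for errors in the system matrices is linear in it.

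We use the model of [1], including its steady-state approximation of the sampled output, with a constant disturbance. Our contributions are as follows.

- We prove that exponential convergence with constants $(M,\epsilon)$ at a non-integer clock ratio survives every constant drift below $(\epsilon/(\epsilon+\ln M))^2$. We require that no integer is crossed and that ties are resolved consistently (Theorem 1).
- We construct a rendezvous problem for which this margin is optimal within a factor of $7$. Its set of convergent processor speeds has infinitely many components, and it rules out any such margin for jitter (Theorem 2).
- We show that, at every irrational ratio above $2$, there are locally convergent tunings with $\epsilon\to0$ that fail under a drift of size $O(\epsilon^2)$ (Theorem 3). At a fixed non-integer rational ratio, the margin is instead at least linear in $\epsilon/(\epsilon+\ln M)$.
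- We prove a margin of order $(\epsilon/\ln M)^r$ for systems with $r$ periodic timers of comparable periods. For $r\ge3$ we show that the exponent is optimal, using linear systems that are not rendezvous problems (Theorem 4).

Several lines of work are related. Robustness over bounded horizons also appears in [2]. The general theory in [3, Ch. 7] gives practical stability for all time under sufficiently small perturbations, but no explicit margin. Stability conditions for feedback optimization such as [5, 6] concern the speed of the controller relative to the plant. Kleptsyn, Kozyakin, Krasnosel'skii, and Kuznetsov [7, 8] studied the effect of small desynchronization on linear systems, and the observation that it can change stability goes back to them.

The closest quantitative results come from combinatorics and spectral theory. Two ratios generate the same short jump patterns unless a fraction with a small denominator separates them [9]. Beckus, Bellissard, and Thomas [10] used this to bound spectra of the Kohmoto model in a Farey metric. They obtained sharp square-root behavior near good rational approximations, akin to that known for smooth potentials [11]. The Farey argument gives no margin that is uniform in the ratio, and we use it only for jitter (Proposition 1). Theorems 1 and 4 are uniform because they count how often the patterns disagree. Charging a factor $M$ for each disagreement is the average dwell-time argument of [12]. The proof of Theorem 3 adapts the trace-map method of [13–15]. To our knowledge, the uniform margins and the matching lower bounds are new.

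Section 2 gives background and Section 3 states the problem. Section 4 describes the schedules that the timers generate. Section 5 proves the margins and Section 6 gives the lower bounds. Section 7 treats more timers, Section 8 gives a numerical example, and Section 9 concludes.

## 2. Preliminaries and Background

### 2.1. Notation

For a compact convex set $\mathcal U$, we write $\Pi_{\mathcal U}$ for the Euclidean projection and $d_{\mathcal U}$ for the diameter. We write $\operatorname{sat}=\Pi_{[-1,1]}$, and $R_\chi$ is the planar rotation by $\chi$. For a $2\times2$ matrix $P$ with positive determinant, $\hat P=P/\sqrt{\det P}$.

### 2.2. The Hybrid Model

The stabilized chaser in [1] obeys $\dot x=Ax+Bu-BKd$, where $A\in\mathbb R^{6\times6}$ is Hurwitz and $B\in\mathbb R^{6\times3}$ has full column rank. Let $H=-A^{-1}B$. The optimal input $\tilde u$ minimizes

$$\tfrac12u^\top Q_uu+\tfrac12(Hu+d-\hat y)^\top Q_y(Hu+d-\hat y)$$

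over $\mathcal U$, where $Q_u,Q_y\succ0$. The rendezvous point is $\tilde x=H\tilde u-HKd$.

The controller stores an iterate $z$ and a sample $y_s$. It has two kinds of jumps:

$$
\begin{aligned}
\text{gradient jump:}\quad & z^+=\Pi_{\mathcal U}\big[z-\gamma\big(Q_uz+H^\top Q_y(y_s-\hat y)\big)\big],\\
\text{input jump:}\quad & u^+=z,\qquad y_s^+=Hu+d .
\end{aligned}\tag{1}
$$

Gradient jumps occur every $\tau_{g,\rm comp}$ seconds. The time between input jumps lies in $[\tau_{c,\min},\tau_{c,\max}]$. When the two coincide, which we call a *tie*, either order is allowed. We take $u,z\in\mathcal U$ initially.

The *ratio interval* is $\mathcal R=[\tau_{c,\min},\tau_{c,\max}]/\tau_{g,\rm comp}$. The perturbations in [1] change the reset values and rates of the timers. They affect the order of the jumps only by replacing $\mathcal R$ with another interval. When $\mathcal R=\{\rho\}$ we call $\rho$ the *clock ratio*. A change from $\rho$ to $\rho'$ is a *drift*, and an enlargement of $\mathcal R$ is *jitter*.

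### 2.3. Traces and Farey Pairs

Let $X,Y$ be real $2\times2$ matrices of determinant one, and let $x,y,z$ be the traces of $X,Y,XY$. We use the classical identities $X^2=xX-I$, $\operatorname{tr}(X^{-1}Y)=xy-z$, and

$$\mathcal I:=\operatorname{tr}(XYX^{-1}Y^{-1})-2=-\det(XY-YX)=x^2+y^2+z^2-xyz-4.\tag{2}$$

The *children* of the pair $(X,Y)$ are $(X,XY)$ and $(XY,Y)$. They have the same $\mathcal I$.

Attach the fractions $0/1$ and $1/1$ to an initial pair, and attach to each product the mediant of the fractions of its factors. A pair with denominators $q',q''$ then spans an interval of length $1/(q'q'')$. The product attached to $p/q$ spells one period of the sequence $\lfloor (k+1)p/q\rfloor-\lfloor kp/q\rfloor$, with $0$ and $1$ standing for the two initial matrices [16, Part I].

## 3. Problem Statement

A designer who has certified exponential convergence for the nominal timers needs to know how accurate the actual timers must be.

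**Problem 1.** Given the overshoot and convergence rate of the nominal system, find the largest timer perturbation under which convergence is guaranteed for all time. Construct rendezvous problems that show this guarantee cannot be substantially improved.

## 4. Schedules Generated by the Timers

Let the input jumps occur at times $t_0<t_1<\cdots$. Let $u_k$ be the input after jump $k$, let $u_{-1}$ be the initial input, and set $\xi_k=(u_k-\tilde u,\,u_{k-1}-\tilde u)$. Let $S_k$ count the gradient jumps before input jump $k$. By (1),

$$\xi_{k+1}=F_{S_{k+1}-S_k}(\xi_k),\tag{3}$$

where the map $F_\alpha$ performs $\alpha$ gradient iterations and does not depend on the timers.

Let $\theta_k$ be the time $t_k$ read on a clock whose integers mark the gradient jumps. Then

$$S_k\le\theta_k\le S_k+1,\qquad \theta_{k+1}-\theta_k\in\mathcal R.\tag{4}$$

We call an integer sequence that satisfies (4) for some $\theta$ an *$\mathcal R$-schedule*, and we identify sequences that differ by a constant. Every such schedule, with every $\xi_0\in(\mathcal U-\tilde u)^2$, arises from a solution of the hybrid system.

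A *regular $\rho$-schedule* is an integer sequence with

$$|S_j-S_i-(j-i)\rho|<1\quad\text{for all } i<j.\tag{5}$$

By (4), a solution with clock ratio $\rho$ is regular unless it resolves two ties in opposite orders. For irrational $\rho$, every solution is regular. A finite sequence that satisfies (5) equals $\lfloor\theta+k\rho\rfloor$ with $\theta=\max_k(S_k-k\rho)$, so it extends to an infinite one.

**Definition 1 (Stability).** Fix a norm, $M>1$, and $\epsilon>0$. A family of schedules is *$(M,\epsilon)$-stable* if $\|\xi_k\|\le Me^{-\epsilon k}\|\xi_0\|$ for every schedule in the family, every $\xi_0$, and every $k$. It is *locally* $(M,\epsilon)$-stable if this holds for all $\xi_0$ in a fixed ball about $0$.

The rendezvous error $e=x-\tilde x$ obeys $\dot e=Ae+B(u-\tilde u)$, so stability gives $e\to0$ exponentially. Conversely, with $\tau=\tau_{c,\min}$,

$$e(t_k+\tau)=\exp(A\tau)e(t_k)+A^{-1}(\exp(A\tau)-I)B(u_k-\tilde u).$$

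The matrix multiplying $u_k-\tilde u$ is injective. Hence, for some $c_0=c_0(A,B,\tau)>0$,

$$\limsup_{t\to\infty}\|e(t)\|\ge c_0\limsup_{k\to\infty}\|u_k-\tilde u\|.\tag{6}$$

The next lemma shows that a drifted schedule consists of few nominal pieces.

**Lemma 1 (Cutting a Schedule).** Let $\ell$ be an integer, $\rho\in(\ell,\ell+1)$, $\rho'\in[\ell,\ell+1]$, and $\delta=|\rho'-\rho|$. For every regular $\rho'$-schedule $S_0,\dots,S_N$, there are indices $0=b_0<\dots<b_{V+1}=N$ such that $S$ is a regular $\rho$-schedule on each $[b_l,b_{l+1}]$ and

$$V\le1+\frac{\mu}{1-\mu}N,\qquad\mu=\sqrt\delta .$$

If $\rho=p/q$ and $q\delta<1$, then the same holds with $\mu=q\delta$.

*Proof.* See Appendix A.1. ∎

## 5. Robustness Analysis

Define

$$\Delta(M,\epsilon):=\Big(\frac{\epsilon}{\epsilon+\ln M}\Big)^2 .$$

**Theorem 1 (Margin for Drift).** Let $\rho\in(\ell,\ell+1)$, $\rho'\in[\ell,\ell+1]$, and $\delta=|\rho'-\rho|$, where $\ell\ge1$ is an integer. Suppose that regular $\rho$-schedules are $(M,\epsilon)$-stable. Then every regular $\rho'$-schedule satisfies

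$$\|\xi_k\|\le M^2\exp\Big[-\Big(\epsilon-\frac{\mu}{1-\mu}\ln M\Big)k\Big]\|\xi_0\|,$$

with $\mu$ as in Lemma 1. In particular, convergence is exponential if $\delta<\Delta(M,\epsilon)$. For $\rho=p/q$, it is also exponential if $\delta<\sqrt{\Delta(M,\epsilon)}/q$.

*Proof.* Apply the nominal bound on each of the $V+1$ pieces from Lemma 1. This gives $\|\xi_k\|\le M^{V+1}e^{-\epsilon k}\|\xi_0\|$. ∎

Within these margins the theorem also holds locally, by induction on $k$, with the radius of the ball divided by $M^2$.

The proof applies to any recursion of the form (3), and in that generality $\Delta$ is asymptotically exact. To see this, let $n$ be even and set

$$\epsilon=\frac{\ln M}{n+1},\qquad F_\ell=e^{-\epsilon}R_{\pi/2},\qquad F_{\ell+1}=e^{-\epsilon}E,\qquad E=\operatorname{diag}(M,1/M).$$

Since $ER_{\pi/2}E=R_{\pi/2}$, regular schedules with ratio $\ell+1/n$ are $(M,\epsilon)$-stable. At ratio $\ell+1/(n+1)$, the product over one period is $\pm E/M$, whose powers do not decay. The drift is $1/(n(n+1))$, while $\Delta=1/(n+2)^2$.

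Under jitter, the margin depends on the fractions near $\mathcal R$.

**Proposition 1 (Margin for Jitter).** Suppose that all $\mathcal R$-schedules are $(M,\epsilon)$-stable. Let $Q\ge1$ be an integer. Let $\mathcal R'\supseteq\mathcal R$ be a ratio interval such that $\mathcal R'\setminus\mathcal R$ contains no fraction with denominator at most $Q$. Then every $\mathcal R'$-schedule satisfies

$$\|\xi_k\|\le Me^{-(\epsilon-Q^{-1}\ln M)k}\|\xi_0\|.$$

*Proof.* See Appendix A.2. ∎

## 6. Lower Bounds for Satellite Rendezvous

### 6.1. A Family of Rendezvous Problems

Fix any stabilizing gain $K$, any constant $d$, and any $\hat y$. Take $Q_u=I_3$, and choose $Q_y\succ0$ with $H^\top Q_yH=gI_3$. This is possible for every $g>0$ because $H$ has full column rank. Let $\mathcal U$ be a cube centered at the unconstrained minimizer, and let $\gamma\in(0,1)$. We call $(\gamma,g)$ the *tuning*.

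The stepsize range in [1], and the requirement there that the gradient contraction factor be less than one, become respectively

$$\gamma(2+g)<2\qquad\text{and}\qquad\gamma(1+g)^2<2.\tag{7}$$

The three axes decouple. Center and scale one axis so that its constraint is $[-1,1]$. Write $v_k$ for its input, and let $a=1-\gamma$. A gradient jump is then

$$z\mapsto\operatorname{sat}\big(az-(1-a)gv_{k-1}\big).$$

These iterates move monotonically toward $-gv_{k-1}$ and stop if they reach the boundary on the way. Thus $\alpha$ iterations give

$$v_{k+1}=\operatorname{sat}\big(a^\alpha v_k-g(1-a^\alpha)v_{k-1}\big).\tag{8}$$

Near the origin, $(v_k,v_{k-1})$ is therefore multiplied by

$$P_\alpha=\begin{pmatrix}a^\alpha&-g(1-a^\alpha)\\1&0\end{pmatrix}
=\begin{pmatrix}0&-g\\1&0\end{pmatrix}+a^\alpha\begin{pmatrix}1&g\\0&0\end{pmatrix}.$$

The commutator of the last two matrices has determinant $-g(1+g)$. By (2), the pair $(\hat P_\ell,\hat P_{\ell+1})$ has

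$$\mathcal I=\frac{(a^\ell-a^{\ell+1})^2\,g(1+g)}{\det P_\ell\,\det P_{\ell+1}}>0.\tag{9}$$

**Definition 2 (Failure).** A schedule *fails* if it carries a solution whose input sequence is periodic and visits a vertex of $\mathcal U$.

By (6), such a solution has asymptotic rendezvous error at least $c_0d_{\mathcal U}/2$.

**Lemma 2 (Failure Criterion).** Consider a schedule with periodic positive increments, and let $W$ be the product of the matrices $P_\alpha$ over one period. If $|\operatorname{tr}W|>1+\det W$, then the schedule fails.

*Proof.* Let $\Psi:\mathbb R^2\to[-1,1]^2$ be the continuous map given by (8) over two periods. The Brouwer degree of $\mathrm{id}-\Psi$ on a large disc is $1$. Near the origin this map equals $I-W^2$, and

$$\det(I-W^2)=(1+\det W)^2-(\operatorname{tr}W)^2<0.$$

The origin thus has index $-1$, so $\Psi$ has another fixed point. Its orbit must saturate, because $W^2$ fixes only the origin. Use this orbit on all three axes. ∎

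### 6.2. Optimality of the Margins

**Theorem 2 (Limits of Global Robustness).** Let $\ell\ge3$ be an integer, and let $b=(2/3)^{\ell+1}$. The tuning $\gamma=1/3$, $g=1/(1-b)$ satisfies both conditions in (7). Set

$$\beta=\frac12\ln\frac{2-2b}{2-3b},\qquad M=e^{2.6\beta},\qquad\rho_n=\ell+1-\frac1n,$$

and use the norm given by $\|(v,v')\|^2=v^\top v-b\,v^\top v'+v'^\top v'$.

(a) For infinitely many $n$, regular $\rho_n$-schedules are $(M,\beta/n)$-stable and regular $\rho_{n+1}$-schedules fail. Moreover,

$$0<\rho_{n+1}-\rho_n<7\,\Delta(M,\beta/n).$$

(b) The set of $\rho\in(\ell,\ell+1)$ whose regular schedules are stable, with some constants, is open and has infinitely many connected components.

(c) For infinitely many $n$, every ratio interval that contains $\rho_n$ has a failing schedule, although all $\{\rho\}$-schedules are $(M^2,\beta/(2n))$-stable for every irrational $\rho$ sufficiently close to $\rho_n$.

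*Proof.* See Appendix B.1. ∎

Part (a) shows that Theorem 1 is optimal within a factor of $7$ in the model of [1]. In part (b) the satellite, objective, and stepsize are all fixed, and only the processor speed varies. No threshold on that speed, and no finite list of thresholds, characterizes convergence.

In part (c) the nominal constants stay fixed while the destabilizing perturbation tends to zero. Hence Theorem 1 cannot be extended to jitter or to inconsistent resolution of ties. The obstructing fraction has denominator $n$, while Proposition 1 gives convergence once $Q>10.4n$. That proposition is therefore also optimal within a constant factor.

### 6.3. Irrational Clock Ratios

The ratios in Theorem 2 approach an integer. The next result shows that quadratic sensitivity is not confined to such ratios.

**Theorem 3 (Limits at Irrational Ratios).** Let $\rho>2$ be irrational. There are a constant $C$, rates $\epsilon_i\to0$, and tunings $(\gamma_i,g_i)$ that satisfy the first condition in (7), such that under the $i$th tuning:

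(a) all $\{\rho\}$-schedules are locally $(M_i,\epsilon_i)$-stable for some $M_i$;

(b) some regular schedule with ratio $\rho_i'$ fails, where $|\rho_i'-\rho|\le C\epsilon_i^2$.

If $\rho>18$, then both conditions in (7) hold. If $\rho$ has bounded partial quotients, then one can take $\ln M_i=O(\ln^2(1/\epsilon_i))$.

*Proof.* See Appendix B.2. ∎

For bounded partial quotients, this matches the local form of Theorem 1 up to logarithmic factors at one fixed nominal ratio. For other irrational ratios we do not bound $M_i$. By contrast, locking the timers to a non-integer fraction with a small denominator gives the linear margin in Theorem 1.

## 7. Systems with More Timers

A separate sensor clock, or a formation with several processors, leads to more than two timers. Let timer $i\in\{1,\dots,r\}$ fire at times $s_i+kT_i$ for $k\in\mathbb Z$. Each firing applies a map $G_i$ from a subset of a normed space to itself.

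A *$T$-word* lists, in order, the timers that fire in a bounded time interval, for some phases $s_i$ that produce no ties in that interval. For a word $w$ of length $|w|$, let $G_w$ be the corresponding composition. We call $T$ *$(M,\epsilon)$-stable* if $\|G_w\xi\|\le Me^{-\epsilon|w|}\|\xi\|$ for all $\xi$ and all $T$-words $w$.

**Theorem 4 (Margin for $r$ Timers).**

(a) For all integers $r\ge2$ and $\Theta\ge1$ there is a constant $C$ with the following property. Suppose that $T$ is $(M,\epsilon)$-stable, that $|T_i/T_i'-1|\le\delta$ for all $i$, and that $\max_iT_i'\le\Theta\min_iT_i'$. Then every $T'$-word satisfies

$$\|G_w\xi\|\le M^{C}\exp\big[-(\epsilon-C\delta^{1/r}\ln M)|w|\big]\|\xi\|.$$

(b) For each $r\ge3$ there are constants $M,C'$ and a dimension with the following property. For arbitrarily small $\epsilon$, there are linear maps $G_i$ in that dimension and periods $T,T'$ that satisfy the hypotheses of (a) with $\Theta=2$ and $\delta\le C'\epsilon^r$, such that some solution with periods $T'$ and no ties grows exponentially.

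*Proof.* See Appendix C. ∎

Each additional independent timer thus costs one more power of the convergence rate in the worst case. With $r=2$ and the two maps in (1), part (a) also covers drifts at or across integer ratios, provided that nominal stability is measured at every jump.

## 8. Numerical Example

Take $\ell=3$ in Theorem 2, so that $\gamma=1/3$ and $g=81/65$. The ratios $\rho_n=4-1/n$ lie in the range $[3,4]$ simulated in [1]. The traces $h_n=\operatorname{tr}(P_4^{n-1}P_3)$ obey

$$h_0=\tfrac{122}{65},\qquad h_1=\tfrac8{27},\qquad h_{n+1}=\tfrac{16}{81}h_n-h_{n-1}.$$

By Lemma 2, regular $\rho_n$-schedules fail if $|h_n|>122/65\approx1.8769$. By Appendix B.1, they are stable if $|h_n|\le0.24$.

| $n$ | 14 | 15 | 16 | 46 | 47 | 48 |
|---|---|---|---|---|---|---|
| $\lvert h_n\rvert$ | 0.237 | 1.8795 | 0.134 | 0.192 | 1.8802 | 0.179 |
| Outcome | stable | fails | stable | stable | fails | stable |

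At $\rho_{46}$, Theorem 1 certifies every change in processor speed of up to 17 parts per million. A processor that is faster by one part in $8601$, or about 116 parts per million, has ratio $\rho_{47}$ and fails.

## 9. Conclusion

We gave an explicit, infinite-horizon margin for clock drift in hybrid feedback optimization with constant disturbances. The margin is quadratic in the convergence rate, and a CW rendezvous problem attains it within a factor of $7$. For general systems with $r$ timers, the exponent becomes $r$. It remains open whether the cubic law is attained by a rendezvous controller with a separate sampling timer.

## Appendix A. Section 4 and 5 Proofs

### A.1. Proof of Lemma 1

The case $\delta=0$ is trivial. Replace $S_k$ by $S_k-k\ell$ and then, if necessary, by $k-S_k$. We may thus assume that $0<\rho<\rho'\le1$. All increments are now $0$ or $1$, so each single step satisfies (5) for $\rho$.

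Choose each $b_{l+1}$ as large as possible, and assume that $V\ge1$. For each $l<V$, maximality gives a pair $(i,j)$ that violates (5) for $\rho$, with $b_l\le i<j=b_{l+1}+1$. Put $n=j-i$ and $h=S_j-S_i-1$. Since (5) holds for $\rho'>\rho$, the violation means that

$$\rho\le h/n<\rho'.$$

The lengths $n$ of these $V$ violations sum to at most $b_V+V\le N+V-1=:N^*$.

Let $p/q$ be any fraction in $[\rho,\rho')$, so that $0<p<q$. We count two types of violation.

*Type 1: $h/n<p/q$.* Here $n(p-q\rho)\ge np-qh\ge1$. Summing over these violations shows that there are at most $N^*(p-q\rho)$ of them.

*Type 2: $h/n\ge p/q$.* Write $S_k=\lfloor\theta+k\rho'\rfloor$, and define

$$w_k=qS_k-pk,\qquad c_k=q\theta+k(q\rho'-p).$$

Then $c_k$ is increasing, $w_k$ is an integer, and $c_k-q<w_k\le c_k$. A Type 2 violation has $w_j\ge w_i+q$, and hence $c_i<w_j\le c_j$.

Let $(i',j')$ be a later Type 2 violation, so that $i'\ge j-1$.

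- If $i'\ge j$, then $w_{j'}>c_{i'}\ge c_j\ge w_j$.
- If $i'=j-1$, then $w_{j'}\ge w_{j-1}+q\ge w_j+p>w_j$.

Type 2 violations therefore give distinct integers $w_j\in(c_0,c_N]$. There are at most $N(q\rho'-p)+1$ of them.

Adding the two counts and using $N\le N^*$ gives

$$V-1\le N^*q\delta .$$

If $\rho$ is rational, we may take $p/q=\rho$. In general, take $q$ as small as possible. Then every violation has $n\ge q$, so $V\le N^*/q$. Multiplying the two bounds gives $V-1\le N^*\sqrt\delta$. In both cases $V-1\le\mu(N+V-1)$, which is the claim. ∎

### A.2. Proof of Proposition 1

Write $\mathcal R=[\rho_-,\rho_+]$, and consider a segment of an $\mathcal R'$-schedule with at most $Q$ steps. Let $i<j$ lie in it, and put $n=j-i$. If $S_j-S_i-1>n\rho_+$, then (4) puts $(S_j-S_i-1)/n$ in $\mathcal R'\setminus\mathcal R$, which is excluded. The lower bound is symmetric, so

$$n\rho_--1\le S_j-S_i\le n\rho_++1 .$$

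With $i$ ranging over the segment, define

$$\theta_k=\max_i\big\{S_i+\min\{(k-i)\rho_-,(k-i)\rho_+\}\big\}.$$

The preceding bounds give $S_k\le\theta_k\le S_k+1$. Each term in the maximum has increments in $\mathcal R$, so $\theta$ does too. The segment is thus part of an $\mathcal R$-schedule. Now split $k$ steps into $\lceil k/Q\rceil$ such segments, and apply the nominal bound to each. ∎

## Appendix B. Section 6 Proofs

### B.1. Proof of Theorem 2

We put the two matrices in a normal form, derive a criterion for global stability, and then select $n$. Since $b\le16/81$, we have $g\le81/65$, which gives (7). We also have $\beta<0.066$.

**Step 1: normal form.** Here $\det P_{\ell+1}=1$ and $\det P_\ell=e^{-2\beta}$. Set $X=P_{\ell+1}$ and $Y=e^\beta P_\ell$. Since $(a^\ell-a^{\ell+1})g=1-e^{-2\beta}$ and $1+1/g=2-b$, equation (9) gives

$$\mathcal I=4(2-b)\sinh^2\beta .$$

The matrix $X$ preserves the norm given by $|(v,v')|^2=v^2-bvv'+v'^2$. By polar decomposition, there is an orthonormal basis for this norm in which

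$$X=R_\phi,\qquad Y=R_\psi E,\qquad E=\operatorname{diag}(e^\sigma,e^{-\sigma}),$$

where $2\cos\phi=b$ and $\sigma\ge0$. In this basis (2) gives $\mathcal I=4\sin^2\phi\,\sinh^2\sigma$. Comparing the two formulas yields

$$\sinh\sigma=\frac{2\sinh\beta}{\sqrt{2+b}},\qquad\text{so}\qquad\beta<\sigma\le\sqrt2\,\beta .$$

A regular $\rho_n$-schedule has increment $\ell$ once every $n$ steps and increment $\ell+1$ otherwise. Its product over a period is

$$e^{-\beta}X^{n-1}Y=e^{-\beta}R_{\chi_n}E,\qquad\chi_n=(n-1)\phi+\psi .$$

The trace is $2e^{-\beta}\cosh\sigma\cos\chi_n$. By Lemma 2, the schedule fails if

$$\cosh\sigma\,|\cos\chi_n|>\cosh\beta.\tag{10}$$

**Step 2: global stability.** We claim that regular $\rho_n$-schedules are $(M,\beta/n)$-stable if

$$|\cot\chi_n|\le0.13.\tag{11}$$

Let $t=\sinh\sigma\cot\chi_n$, so that $\operatorname{artanh}|t|\le0.185\beta$. The matrix $W=E^{1/2}R_{\chi_n}E^{1/2}$ has determinant one, so it preserves the quadratic form $w\mapsto\det(w,Ww)$. This form equals $\sin\chi_n$ times

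$$\mathcal N(w)^2:=w_1^2-2tw_1w_2+w_2^2 .$$

Hence the norm $\mathcal N_0(\zeta)=\mathcal N(E^{1/2}\zeta)$ is invariant under $R_{\chi_n}E$. Transport it along the period by setting

$$\mathcal N_j(\zeta)=\mathcal N_0\big((X^{j-1}Y)^{-1}\zeta\big),\qquad 1\le j\le n .$$

Then $\mathcal N_n=\mathcal N_0$. Each $\mathcal N_j(\zeta)$ has the form $\mathcal N(E^{-1/2}R\zeta)$ for a rotation $R$, so

$$\sqrt{1-|t|}\,e^{-\sigma/2}|\zeta|\le\mathcal N_j(\zeta)\le\sqrt{1+|t|}\,e^{\sigma/2}|\zeta| .$$

The ratio of these two constants is $e^{\sigma+\operatorname{artanh}|t|}\le e^{1.6\beta}$.

We next check that saturation does not increase these norms. In the original coordinates, write $\mathcal N_j(v,v')^2=c_1v^2+2c_2vv'+c_3v'^2$. Since $|(1,0)|=1$ and $|(1,\pm1)|^2\le2+b$,

$$4|c_2|\le\max_\pm\mathcal N_j(1,\pm1)^2\le e^{3.2\beta}(2+b)c_1<4c_1 .$$

For $|v'|\le1$, the minimum over $v$ is therefore attained in $[-1,1]$. It follows that $\mathcal N_j(\operatorname{sat}v,v')\le\mathcal N_j(v,v')$.

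Along (8), the transported norm thus never increases, and it shrinks by at least the factor $e^{-\beta}$ at each increment $\ell$. Any $k$ steps contain at least $k/n-1$ such increments. For $\zeta_k=(v_k,v_{k-1})$ this gives

$$|\zeta_k|\le e^{2.6\beta}e^{-\beta k/n}|\zeta_0| .$$

Summing squares over the three axes proves the claim.

**Step 3: parts (a) and (b).** The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [17]. Thus $\phi/\pi$ is irrational, and $\chi_n$ visits every open arc modulo $\pi$ infinitely often.

Choose $n\ge2$ with $\chi_{n+1}$ sufficiently close to $0$ modulo $\pi$. Then (10) holds for $n+1$, because $\sigma>\beta$. Also (11) holds for $n$, because $|\cot\phi|=b/\sqrt{4-b^2}<0.1$. Finally,

$$\frac{\rho_{n+1}-\rho_n}{\Delta(M,\beta/n)}=\frac{(2.6n+1)^2}{n(n+1)}\le6.76 .$$

This proves (a). The stable set is open by Theorem 1. By (a), stable and failing ratios alternate infinitely often, which proves (b).

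**Step 4: part (c).** Let $Z=X^{n-1}Y$. Choose $n\ge2$ with $\chi_n$ so close to $\pi/2$ modulo $\pi$ that (11) holds and $(\operatorname{tr}Z)^2<4(1-b)\sinh^2\beta$. Step 2 and Theorem 1 give the stated stability at nearby irrational ratios.

Now let $S_0=0$. Let $S_{k+1}-S_k=\ell$ for $k\equiv0,\,n-1\pmod{2n}$, and let all other increments be $\ell+1$. Then $S_k-k\rho_n\in[-1,0]$ for all $k$, so (4) holds with $\theta_k=k\rho_n$.

The product over a period is $e^{-2\beta}X^nYX^{n-2}Y=e^{-2\beta}XZX^{-1}Z$. The trace identities give

$$\operatorname{tr}(XZX^{-1}Z)=(\operatorname{tr}Z)^2-2-\mathcal I<-2-4\sinh^2\beta=-2\cosh2\beta .$$

By Lemma 2, this schedule fails. ∎

### B.2. Proof of Theorem 3

The proof has four steps:

1. Show that every long product has zero trace for some tuning.
2. Select a tuning for which the traces associated with $\rho$ do not escape.
3. Deduce nominal stability.
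4. Find a nearby fraction with a large trace.

Write $\rho=\ell+f$ with $\ell\ge2$ and $0<f<1$. Let $a=1-\gamma$ range over $\mathcal A=\{a>0:\frac14\le a^\ell\le\frac34\}$. Put $D_0=\det P_\ell$ and $D_1=\det P_{\ell+1}$. Define $g=g(a,\epsilon)$ by

$$(1-f)\ln D_0+f\ln D_1=-4\epsilon.\tag{12}$$

By compactness and (9), there is $\epsilon_0>0$ such that $D_0<1<D_1$ and $0<\mathcal I_-\le\mathcal I\le\mathcal I_+$ for all $a\in\mathcal A$ and $0\le\epsilon\le\epsilon_0$. Constants below may depend on $\rho$, but not on $a$ or $\epsilon$.

Since $\gamma\le1/2$ and $\gamma g\le D_0<1$, the first condition in (7) holds. Since $g<4$ and $\gamma\le(\ln4)/\ell$, the second holds when $\ell\ge18$.

**Step 1.** Fix $\epsilon$ and increments $\alpha_1,\dots,\alpha_N\in\{\ell,\ell+1\}$, with $N\ge3$. Let $\mathcal J$ be the Hermitian cyclic tridiagonal matrix with diagonal entries $a^{\alpha_k}$ and weight $\sqrt{\det P_{\alpha_k}}$ on the edge $\{k-1,k\}$. Its two corner entries carry the additional factors $\pm\mathrm i$. Then

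$$\det\mathcal J=\operatorname{tr}(P_{\alpha_N}\cdots P_{\alpha_1}).$$

Indeed, both sides expand as the same sum over matchings of the $N$-cycle. The two cyclic permutations in the determinant cancel.

Let $\mathcal C$ be the corresponding matrix with zero diagonal and unit weights. Its eigenvalues are $2\cos\omega_k$, where $\omega_k=(2\pi k+\pi/2)/N$. With $s=(\sqrt{D_0}+\sqrt{D_1})/2$ and $\eta=\sqrt{D_1}-\sqrt{D_0}$,

$$(a^{\ell+1}-\eta)I+s\,\mathcal C\preceq\mathcal J\preceq(a^\ell+\eta)I+s\,\mathcal C .$$

We apply these bounds at the endpoints of $\mathcal A$.

- At $a^\ell=1/4$ we have $D_1/D_0\le7/6$, so $\eta<0.081$ and $2s>1.925$. Thus $\mathcal J$ has at least $\#\{k:\cos\omega_k<-0.18\}$ negative eigenvalues.
- At $a^\ell=3/4$ we have $a^{\ell+1}>0.6495$ and $D_1/D_0<1.402$, so $\eta<0.185$ and $2s<2.185$. Thus $\mathcal J$ has at most $\#\{k:\cos\omega_k<-0.21\}$ negative eigenvalues.

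For large $N$ these counts differ. The trace therefore vanishes for some $a\in\mathcal A$.

**Step 2.** Start from $(\hat P_\ell,\hat P_{\ell+1})$, and repeatedly pass to the child whose interval contains $f$. Let $(X_n,Y_n)$ be the pair at stage $n$, and let $q_n$ be its larger denominator. The difference $q_{n+1}-q_n$ is the smaller denominator, which tends to infinity. Hence $n/q_n\to0$.

Say that a pair has *escaped* if its traces satisfy $|x|,|y|>2$. The initial pair has not escaped, since $0<\operatorname{tr}\hat P_{\ell+1}<1$. At later stages, $w=xy-z$ is the trace of the matrix just discarded.

At the first escape we have $|w|\le2$, and so $|w|\le\max(|x|,|y|)$. For any escaped pair with this last property,

$$|z|\ge|xy|-|w|>\max(|x|,|y|).$$

Both children have then escaped and have the same property. Escape is therefore permanent.

The sets of $a\in\mathcal A$ for which stage $n$ has not escaped are compact and nested. They are nonempty by Step 1. Choose $a=a(\epsilon)$ in their intersection.

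For this choice, a matrix retained from one stage to the next has trace at most $\kappa:=2+\sqrt{4+\mathcal I_+}$ in absolute value. Indeed, suppose that its trace $x$ has $|x|>2$. Neither stage has escaped, so the discarded and new traces satisfy $|y|,|z|\le2$. The bound follows from (2), written as

$$(x-yz/2)^2=\mathcal I+\tfrac14(4-y^2)(4-z^2).$$

Call stage $n$ a *turn* if the last two moves went to opposite sides. There are infinitely many turns, and they depend only on $f$. At a turn, both denominators lie in $[q_n/2,q_n]$. Each matrix of stage $n-1$ is retained in one of those two moves, so both have bounded trace. Applying (2) twice shows that $(x,y,z)$ is bounded uniformly over all turns.

**Step 3.** Let $\nu_n=\max(\|X_n\|,\|Y_n\|,\|X_nY_n\|)$. The identities $X^2Y=xXY-Y$ and $XY^2=yXY-X$ give $\nu_{n+1}\le(\kappa+1)\nu_n$. Thus $\ln\nu_n=O(n)$.

Let $\pi_n$ be the largest norm of a product over a prefix or suffix of a word from stage at most $n$. Then $\pi_{n+1}\le\nu_n\pi_n$, so $\ln\pi_n=O(n^2)$. Any subword of such a word is a single letter, or is a suffix followed by a prefix of earlier words.

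The inequalities (5) are strict. A finite regular $\rho$-schedule is therefore also regular for the fractions at all sufficiently late stages, and so is its time reversal. By Section 2.3, its matrix product spells a subword of a concatenation of the two stage-$n$ words.

If $n$ is a turn, the normalized product over $k$ steps thus has norm at most $\pi_n^2\nu_n^{2k/q_n}$. By (5) and (12), the determinants contribute a factor $O(e^{-2\epsilon k})$. Choose a turn with $2\ln\nu_n/q_n\le\epsilon$. Small solutions then never saturate, and we obtain local $(M,\epsilon)$-stability with $\ln M=O(n^2)$.

If the partial quotients are bounded, then turns have bounded gaps and $q_n$ grows exponentially. In that case $n=O(\ln(1/\epsilon))$ suffices.

**Step 4.** On traces, the two moves send $(x,y,z)$ to $(x,z,xz-y)$ and $(z,y,yz-x)$. We claim that every real triple with $\mathcal I>0$ has a descendant trace of absolute value greater than $2$. Related results appear in [18], and we give a direct proof.

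Suppose that the supremum $s_*$ of these absolute values is at most $2$. Take any trace $x$ in the tree, and retain it forever. The traces paired with it satisfy

$$y_{N+1}=xy_N-y_{N-1},\qquad y_N^2+y_{N+1}^2-xy_Ny_{N+1}=4-x^2+\mathcal I .$$

After replacing $(x,y_N)$ by $(-x,(-1)^Ny_N)$ if needed, we may assume that $x\ge0$. If $x=2$, then $y_N$ is a nonconstant arithmetic progression, which is impossible.

Otherwise $x=2\cos\phi$ with $0<\phi\le\pi/2$. Then $y_N=\Lambda\cos(N\phi+\psi)$ with $\Lambda^2=4+\mathcal I/\sin^2\phi$. Some $N\phi+\psi$ lies within $\phi/2$ of a multiple of $\pi$, so

$$s_*^2\ge(4+\mathcal I)\cos^2(\phi/2)\ge2+x+\mathcal I/2 .$$

Taking the supremum over $x$ gives $s_*^2>2+s_*$, which contradicts $s_*\le2$. This proves the claim.

Descendant traces are polynomials in $(x,y,z)$. The triples at turns lie in a fixed compact set on which $\mathcal I\ge\mathcal I_-$. Hence there are $m$ and $c>0$, independent of $\epsilon$, such that every turn $n$ has a descendant within $m$ moves whose trace is at least $2\cosh c$ in absolute value. Its fraction $p/q$ satisfies

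$$q\le2^mq_n,\qquad|p/q-f|\le2/q_n^2 .$$

For each large turn $n$, now set $\epsilon=c/(2^{m+2}q_n)$, use the tuning from Step 2, and take this descendant. By (12), the product $W$ over a period at ratio $\ell+p/q$ has $\det W=e^{2\vartheta}$, where

$$\vartheta=-2\epsilon q+\tfrac12(p-qf)\ln(D_1/D_0).$$

Thus $|\vartheta|\le c/2+O(1/q_n)<c$, and $|\operatorname{tr}W|\ge2e^\vartheta\cosh c>1+\det W$. The schedule fails by Lemma 2. Its drift is at most $2/q_n^2=C\epsilon^2$. ∎

## Appendix C. Section 7 Proofs

### C.1. Proof of Theorem 4(a)

Scale time so that $\min_iT_i'=1$. For real $x$, write $t_i(x)=s_i+xT_i'$. We first show that a $T'$-word of length at most $N$, where

$$r^2\delta N^r<1,\tag{13}$$

is a concatenation of at most $C_0(r,\Theta)$ $T$-words. Such a word spans less than $N$ units of time.

Call a block of consecutive firings *consistent* if some phases $\sigma_i$ put the corresponding times $\sigma_i+kT_i$ in the same strict order. Any $m_0=r(\Theta+1)$ consecutive firings include every timer. After removing the first and last $m_0$ letters of a consistent block, no other nominal firing can fall among the remaining ones. Single letters are $T$-words. A consistent block is therefore a concatenation of at most $2m_0+1$ $T$-words.

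Consistency is a finite system of strict difference inequalities in the $\sigma_i$. Such a system is infeasible exactly when it has a simple cycle of nonpositive weight. An inconsistent block thus contains distinct timers $i_1,\dots,i_m$, indexed cyclically, with the following property. Firing $e_j$ of timer $i_j$ precedes firing $f_{j+1}$ of timer $i_{j+1}$ within the block, and

$$\sum_j(f_j-e_j)T_{i_j}\le0 .$$

Call $(i_1,\dots,i_m)$ the *type* of the block. The actual gaps $t_{i_{j+1}}(f_{j+1})-t_{i_j}(e_j)$ are positive, and their sum is

$$\sum_j(f_j-e_j)T'_{i_j}\le\sum_j(f_j-e_j)(T'_{i_j}-T_{i_j})\le rN\delta=:\eta .$$

Each gap therefore lies in $(0,\eta]$. Also $f_j\ne e_j$ for some $j$, so the block spans at least one unit of time.

We claim that the word cannot contain four disjoint inconsistent blocks of the same type. Suppose that $W_1,\dots,W_4$ are such blocks, in order, and rename their timers $1,\dots,m$.

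For $j=2,\dots,m$, let $L_j$ be the affine map that sends $e_j$ to $f_{j+1}$ for the indices in $W_1$, and does the same for those in $W_4$. Its coefficients are rational with a common denominator $q_j\le N$, namely the difference between the two values of $e_j$. By interpolation,

$$0<t_{j+1}(L_j(x))-t_j(x)\le\eta\tag{14}$$

whenever $t_j(x)$ lies between $W_1$ and $W_4$.

Take $x_1=e_1$ and $x_2=f_2$ from $W_2$, and set $x_{j+1}=L_j(x_j)$ for $j=2,\dots,m$. Each step advances time by at most $\eta$, and $r\eta<1$ by (13). Since $W_3$ spans at least one unit, (14) applies at every step. On returning to timer $1$ we obtain

$$0<(x_{m+1}-x_1)T_1'\le r\eta .$$

But $x_{m+1}-x_1$ is an integer multiple of $1/(q_2\cdots q_m)$, so it is at least $N^{1-r}$. This contradicts (13) and proves the claim.

There are fewer than $3\,r!$ types. Split the word greedily into shortest inconsistent blocks, followed by a consistent remainder. There are at most $9\,r!$ inconsistent blocks, and each becomes consistent when its last letter is removed. This gives $C_0$.

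Finally, split an arbitrary $T'$-word $w$ into pieces of the largest length allowed by (13). If no positive length is allowed, use single letters. Then $w$ is a concatenation of at most $C(1+\delta^{1/r}|w|)$ $T$-words. Applying the nominal bound to each proves (a). ∎

### C.2. Proof of Theorem 4(b)

For large $n$, put $a_j=n+j$, $T_j'=1/a_j$, and $c_j=(-1)^{j-1}\binom{r-1}{j-1}$ for $j=1,\dots,r$. The finite-difference formula for $1/x$ gives

$$\sum_jc_jT_j'=\frac{(r-1)!}{a_1\cdots a_r}=:\eta .$$

Choose phases so that, cyclically in $j$, firing $c_{j+1}$ of timer $j+1$ follows firing $0$ of timer $j$. These $r$ gaps may be any positive numbers with sum $\eta$, and a generic choice gives no ties.

Let $w$ be the word from the first to the last of these marked firings. It spans at most $(2^{r-1}+1)/n$ units of time, so $|w|\le L:=r(2^r+3)$. The firing pattern has period $1$. Hence $w$ recurs at least once in every $2rn$ letters.

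Define the nominal periods by $T_1=(1-\delta)T_1'$, where $\delta=2\eta$, and $T_j=T_j'$ for $j>1$. In any occurrence of $w$ in a $T$-word, the marked gaps are positive and sum to $\sum_jc_jT_j<\eta$. In particular, the gap from timer $1$ to timer $2$ lies in $(0,\eta)$. Two occurrences therefore have index shifts $k_1\ge1$ and $k_2$ with

$$\Big|\frac{k_1}{a_1}-\frac{k_2}{a_2}-2\eta\frac{k_1}{a_1}\Big|<\eta .$$

If $k_1/a_1=k_2/a_2$, then $a_1$ divides $k_1$, and the inequality fails. Otherwise,

$$\frac{k_1}{a_1}>\frac12\Big(\frac1{a_1a_2\eta}-1\Big),$$

which tends to infinity with $n$ because $r\ge3$. For large $n$, occurrences of $w$ in a $T$-word are thus at least $8rn$ letters apart.

Let $\epsilon=1/(8rn)$. Use the $\ell_1$ norm on the space with basis $\{\mathbf e_v:v\in\{1,\dots,r\}^L\}$. Given $v$ and $i$, form $v'$ by deleting the first letter of $v$ and appending $i$. Define

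$$G_i\mathbf e_v=\begin{cases}e^{1-2\epsilon}\,\mathbf e_{v'}&\text{if $v'$ ends with $w$},\\ e^{-2\epsilon}\,\mathbf e_{v'}&\text{otherwise.}\end{cases}$$

Along a $T$-word of length $k$, the first case occurs at most $L+1+\epsilon k$ times from any basis vector. Hence $T$ is $(e^{L+1},\epsilon)$-stable.

With periods $T'$ and the phases chosen above, each full period after the first $L$ letters multiplies the norm of a basis-vector solution by at least $e^{1-4rn\epsilon}=e^{1/2}$. Finally, $\delta\le2(r-1)!\,n^{-r}=C'\epsilon^r$. The overshoot $e^{L+1}$ and the dimension $r^L$ depend only on $r$. ∎
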